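# MITL Synthesis on Infinite Words is Exactly as Hard as μ-Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive synthesis (RS) from Metric Interval Temporal Logic (MITL) is undecidable, even for its open and closed unary fragments (Brihaye *et al.*). We determine the exact degree of undecidability, in the pointwise semantics. On infinite words, for every logic between one of these fragments and full MTL, RS is many-one equivalent to truth in arithmetic with nested least and greatest fixpoints. In particular, it is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard. On finite words it is $\Pi^0_1$-complete. For those of these logics contained in MITL, the existence of a controller with finitely many clocks and guards is $\Sigma^0_1$-complete. The lower bounds use only two distinct timed subformulas. They need no plant when the desired behaviours are given by an open formula, and one fixed one-location plant when they are given by a closed formula.

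## 1 Introduction

A real-time controller must choose both what to do and when to do it. The controller of a level crossing, for instance, must lower the gate soon enough after a train is detected, although it has no say in when trains arrive. Synthesis aims to derive such a controller from the requirement itself. The controller plays a timed game against its environment, possibly constrained by a *plant*, and the *reactive synthesis problem* (RS) asks whether it can enforce the requirement.

For untimed requirements in LTL, this problem is decidable [9, 19]. A natural real-time counterpart of LTL is MITL, the fragment of Metric Temporal Logic (MTL) without punctual intervals, whose satisfiability is decidable [2]. Synthesis behaves much worse. It is undecidable for timed automata [13], for MTL [3], and for MITL on infinite words [12].

The strongest result we know for fragments of MITL is due to Brihaye, Estiévenart, Geeraerts, Ho, Monmege and Sznajder [7, Theorem 2]. They consider the open and closed fragments with only non-strict unary modalities and lower-bound constraints, which we write $\mathsf L_{\rm op}$ and $\mathsf L_{\rm cl}$. For both, on finite and infinite words, they show that RS is undecidable, as are three variants IRS, BPrecRS and BClockRS that restrict the controller. Later work has refined the picture for specifications given by timed automata. Clemente *et al.* [10] decide the existence of controllers with a fixed number of clocks and arbitrary integer constants, and Lasota *et al.* [17] prove undecidability for one-clock specifications.

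These results do not say *how* undecidable MITL synthesis is. For timed automata on infinite words, $\Pi^1_1$-hardness is inherited from universality [1], but no such argument applies to a logic with decidable validity. Three questions remain. (*i*) What are the exact degrees of the four problems? (*ii*) Is RS any easier for the weak fragments than for full MTL? (*iii*) The reductions of [7] for these fragments store the simulated machine in the plant: is this necessary?

We answer (*i*) in Table 1. The main entry is RS on infinite words, which is equivalent to the set $\mathrm{Th}_\mu$ of true sentences of μ-arithmetic [18]. It is therefore harder than every $\Sigma^1_1$ or $\Pi^1_1$ problem. We also obtain realisable formulas with no hyperarithmetical winning strategy over rational time. The upper bounds for RS hold for all of MTL, so the answer to (*ii*) is negative, up to many-one reductions. The answer to (*iii*) is negative too. Open desired specifications need no plant, and closed ones need only a fixed plant that forbids simultaneous controller actions. In both cases, two timed subformulas suffice.

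| Problem | Logic | Finite words | Infinite words |
|---|---|---|---|
| RS | $\mathsf L\subseteq$ MTL | $\Pi^0_1$-complete | equivalent to $\mathrm{Th}_\mu$ |
| IRS, BPrecRS, BClockRS | $\mathsf L\subseteq$ MITL | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |

**Table 1.** Many-one degrees when $\mathsf L$ contains $\mathsf L_{\rm op}$ or $\mathsf L_{\rm cl}$, for desired and undesired specifications. On infinite words, the controller may not win by blocking time.

Our lower bounds take from [3, 7] the idea of keeping a channel in a window of one time unit and letting the environment stop the play to inspect it. An encoding by strict inequalities also appears in [7]. We add the simulation of two-player games, and a single timing test that leaves all the discrete structure to the formula. Our main upper bound adapts to MTL an idea of Esparza, Křetínský and Sickert [15] for LTL: guess which 'until' subformulas hold infinitely often. The other entries of the table follow from the same encoding and standard arguments.

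## 2 Timed synthesis and recursive games

**Timed logics.** A *timed word* over a finite alphabet $\Sigma$ is a finite or infinite sequence of events $w=(\sigma_1,\tau_1)(\sigma_2,\tau_2)\cdots$ with $\sigma_i\in\Sigma$ and real timestamps $0=\tau_0\le\tau_1\le\cdots$. An infinite word is *divergent* if its timestamps are unbounded, and *convergent* otherwise.

MTL formulas are built from $\top$ and letters with Boolean connectives and operators $\mathsf U_I$, where $I$ is a non-empty interval with endpoints in $\mathbb N\cup\{\infty\}$. The formula $\varphi_1\mathsf U_I\varphi_2$ holds at position $i$ if it has a *witness*: a position $j>i$ such that $\tau_j-\tau_i\in I$, $\varphi_2$ holds at $j$, and $\varphi_1$ holds strictly between $i$ and $j$. A word satisfies a formula if the formula holds at position 1. MITL forbids singleton intervals.

Throughout, $\Diamond$ and $\Box$ are *non-strict*. Thus $\Diamond_I\varphi$ holds at $i$ if $\varphi$ holds at some $j\ge i$ with $\tau_j-\tau_i\in I$. We omit $I=[0,\infty)$, and put $\Box\varphi=\neg\Diamond\neg\varphi$. A subformula $\Diamond_I\varphi$ with $I\ne[0,\infty)$ is *timed*.

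The logic $\mathsf L_{\rm op}$, called $\text{Open-MITL}^{\rm ns}[\Diamond_\infty]$ in [7], allows Boolean connectives, untimed $\Diamond$, positive occurrences of $\Diamond_{>c}$ and negative occurrences of $\Diamond_{\ge c}$. The logic $\mathsf L_{\rm cl}$ reverses these polarities, so negation exchanges the two logics. A *logic* will mean any decidable set of MTL formulas.

**Synthesis with a plant.** We use the game of [7]. The alphabet is split into controller actions $\Sigma_C$ and environment actions $\Sigma_E$. A *plant* $\mathcal P$ is a deterministic timed automaton in which, from every configuration, some action is enabled after some delay. Having *no plant* means using the plant that allows and accepts everything.

In each round, the controller proposes a delay and an action of $\Sigma_C$ enabled after that delay. If $\mathcal P$ enables some environment action after some delay, the controller may instead abstain. The environment either lets the proposal happen, or performs an enabled action of $\Sigma_E$ with a delay at most the proposed one. After an abstention it performs an enabled action with any delay. This is the concurrent game of [7] seen from the controller, which must win however ties are resolved.

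A *strategy* gives a move of the controller for each finite play, and its *outcomes* are the plays that follow it. It *wins* for $\varphi$, or *realises* $\varphi$,

- *on finite words*, if every non-empty finite outcome accepted by $\mathcal P$ satisfies $\varphi$;
- *on infinite words*, if every divergent outcome accepted by $\mathcal P$ (as a Büchi automaton) satisfies $\varphi$, and every convergent outcome has finitely many controller actions.

The treatment of convergent plays is not spelled out in [7]. Ours follows the approach of [11]; see also Remark 1. For $b\in\{\star,\omega\}$, the problem $\mathrm{RS}^b_d(\mathsf L)$ asks, given $\varphi\in\mathsf L$ and $\mathcal P$, whether $\varphi$ is realisable on finite ($\star$) or infinite ($\omega$) words. In $\mathrm{RS}^b_u(\mathsf L)$ the formula describes undesired behaviours, so $\neg\varphi$ is to be realised.

**Restricted controllers.** A *symbolic transition system* (STS) of granularity $(X,m,K)$ is a deterministic timed automaton with a finite clock set $X$, constants in $\{0,\frac1m,\dots,\frac Km\}$, and possibly infinitely many locations. It reads the play. Any timed controller action enabled both in the STS and in the plant may be taken as its proposal, and it abstains if there is none. If it cannot read an event, or abstains when this is not allowed, it loses control, and all continuations allowed by the plant count as outcomes.

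IRS asks for a winning STS. BPrecRS prescribes its precision $(m,K)$, and BClockRS prescribes its clock set $X$. We index these problems like RS. A winning STS yields a winning strategy by fixing its choices.

**Recursive parity games and μ-arithmetic.** A *recursive parity game* is given by a number $k$ and programs for total functions
$$\mathrm{own}:\mathbb N\to\{\text{Eve},\text{Adam}\},\qquad \mathrm{succ}:\mathbb N^2\to\mathbb N,\qquad \mathrm{pr}:\mathbb N\to\{0,\dots,k\}.$$
The play starts at vertex 0. At vertex $v$, its owner picks $n$ and the play moves to $\mathrm{succ}(v,n)$. Eve wins if the largest priority $\mathrm{pr}(v)$ seen infinitely often is even.

*μ-arithmetic* [18] extends first-order logic over $(\mathbb N,+,\times)$ with arbitrarily nested least and greatest fixpoints of positive operators. We use the standard correspondence between fixpoint logic and parity games. One direction is the model-checking game, and the other is the fixpoint formula for the winning region.

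**Proposition 1 ([14]; see [4, 16]).** *From a sentence of μ-arithmetic one can compute a recursive parity game that Eve wins if and only if the sentence is true. Conversely, from a recursive parity game one can compute a sentence that is true if and only if Eve wins.*

Every $\Pi^1_1$ set is definable with one least fixpoint, so $\mathrm{Th}_\mu$ is $\Pi^1_1$-hard and, by negation, $\Sigma^1_1$-hard. It lies in $\Delta^1_2$, because parity games are determined. All our reductions are computable many-one reductions.

## 3 Two timed subformulas simulate all recursive parity games

**Channel games.** We use a two-player version of channel machines [5], in which the machine writes its own state to the channel at every step. A *channel game* $\mathcal G$ has a finite set $Q$ of states, each with a priority and an owner, Eve or Adam. It has an initial state $q_{\rm in}$, two other states *win* and *lose*, called *terminal*, and maps
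$$\delta:Q\times Q\times\{0,1\}\to Q,\qquad e:Q\to\{0,1\}.$$
A play starts with $q_0=q_1=q_2=q_{\rm in}$ and $h_2=0$. For $j\ge2$, if $q_j$ is not terminal, its owner picks a bit $\beta_j$, and
$$q_{j+1}=\delta(q_j,q_{h_j},\beta_j),\qquad h_{j+1}=h_j+e(q_j).$$
The channel at step $j$ is $q_{h_j}\cdots q_j$, with head $q_{h_j}$. Note that $h_j+2\le j$.

Eve wins the plays ending in *win*, and the infinite plays whose largest recurring priority is even. The game is *progressive* if $h_j\to\infty$ in every infinite play. It is *choiceless* if $\delta$ ignores the bit and all priorities are 0. The following routine simulation is proved in Appendix A.

**Lemma 1.** *(a) From a recursive parity game one can compute a progressive channel game with the same winner. Every winning strategy of Eve in the channel game computes one in the parity game.*

*(b) From a Turing machine $M$ without input one can compute a choiceless channel game that ends in win if $M$ accepts, and in lose if $M$ rejects.*

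**Encoding plays as timed words.** Fix $\mathcal G$, and let
$$\Sigma_E=\{E_0,E_1,\mathit{Stop}\},\qquad \Sigma_C=\{\mathit{Init}_0,\mathit{Init}_1\}\cup(Q\times\mathbb Z_4\times Q\times\mathbb Z_4).$$
The letter $(q,i,a,k)$ has *state* $q$ and *colour* $i$. It is *active* if $q$ is not terminal. The letter $\mathit{Init}_i$ has state $q_{\rm in}$ and colour $i$, and is not active. The *code* of a play is $\gamma_0\gamma_1\cdots$, where
$$\gamma_0=\mathit{Init}_0,\qquad\gamma_1=\mathit{Init}_1,\qquad \gamma_j=(q_j,\ j\bmod 4,\ q_{h_j},\ h_j\bmod4)\quad(j\ge2).$$
We aim at timed plays with the following properties.

- **C1** The controller actions spell the code of a play, at times $t_0,t_1,\dots$
- **C2** If Adam picks $\beta_j$, then $\beta_j=1$ exactly when $E_1$ occurs between $\gamma_j$ and $\gamma_{j+1}$.
- **C3** For $j\ge2$, both $t_j$ and $t_{j+1}$ lie between $t_{h_j}+1$ and $t_{h_j+2}+1$.

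Everything in a letter except its third component can be checked from the preceding letter. For $\beta\in\{0,1\}$, let the relation $\to_\beta$ consist of
$$\mathit{Init}_0\to_\beta\mathit{Init}_1\to_\beta(q_{\rm in},2,q_{\rm in},0)$$
and, for all active $(q,i,a,k)$ and all $a'\in Q$,
$$(q,i,a,k)\to_\beta\big(\delta(q,a,\beta'),\ i+1,\ a',\ k+e(q)\big).$$
Here $\beta'=\beta$ if Adam owns $q$, and $\beta'$ is arbitrary if Eve does. Condition C3 will locate the head of the channel, and so allow us to check $a'$.

We identify a set of letters with its disjunction. Let $C=\Sigma_C$. Let $C_k$ be the set of controller letters of colour $k$, and $C_{a,k}$ the set of those that also have state $a$. Let $\mathit{Win}$, $\mathit{Lose}$ and $P_r$ be the sets of controller letters whose state is *win*, is *lose*, and has priority $r$, respectively.

The first formulas find the last two controller actions and the bit between them:
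$$\begin{aligned}
\mathit{last}&=\bigvee_{\gamma\in C}\big(\gamma\wedge\Box(C\Rightarrow\gamma)\big),\\
\mathit{prev}&=\neg\mathit{last}\wedge\bigvee_{\gamma\in C}\big(\gamma\wedge\Box(C\Rightarrow(\gamma\vee\mathit{last}))\big),\\
\theta_1&=\Diamond\big(\mathit{prev}\wedge\Diamond(E_1\wedge\Diamond\mathit{last})\big),\qquad\theta_0=\neg\theta_1 .
\end{aligned}$$
The next ones check the untimed part of the last step:
$$\begin{aligned}
\psi_1&=\neg\Diamond\big(\mathit{last}\wedge\Diamond(\neg C\wedge\Diamond C)\big),\\
\psi_2&=\Diamond C\Rightarrow\Big((\neg\Diamond\mathit{prev}\wedge\Diamond\mathit{Init}_0)\vee\bigvee_{\beta,\ \gamma\to_\beta\gamma'}\big(\theta_\beta\wedge\Diamond(\mathit{prev}\wedge\gamma)\wedge\Diamond(\mathit{last}\wedge\gamma')\big)\Big),\\
\psi_3&=\neg\Diamond\mathit{Lose}.
\end{aligned}$$
There are two timed subformulas, $\mathit{old}$ and $\mathit{late}$. They come in two versions, which we treat together using the symbol $\prec$.

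| Version | $\mathit{old}$ | $\mathit{late}$ | $\prec$ | Plant |
|---|---|---|---|---|
| open | $\Diamond_{>1}C$ | $\Diamond_{\ge1}\neg\mathit{Stop}$ | $<$ | none |
| closed | $\Diamond_{\ge1}C$ | $\Diamond_{>1}\neg\mathit{Stop}$ | $\le$ | $\mathcal P_>$ |

The plant $\mathcal P_>$ has one location, which is accepting, and one clock $x$. Controller actions require $x>0$ and reset $x$. Environment actions have no guard and no reset. Now put
$$\begin{aligned}
\psi_4&=\neg\Diamond(\neg\Diamond C\wedge\mathit{late}),\\
\psi_5&=\bigwedge_{\gamma=(q,i,a,k)\text{ active}}\Big(\Diamond(\mathit{last}\wedge\gamma)\Rightarrow\Diamond\big(C_{a,k}\wedge\mathit{old}\wedge\neg\Diamond(C_{k+2}\wedge\mathit{late})\big)\Big),\\
\Psi&=\psi_1\wedge\psi_2\wedge\psi_3\wedge\big(\Diamond\mathit{Win}\vee(\psi_4\wedge\psi_5)\big).
\end{aligned}$$
Formula $\psi_4$ prevents the controller from idling, and $\psi_5$ checks the head of the channel. The environment asks for $\Psi$ to be evaluated by playing $\mathit{Stop}$ and no other letter afterwards:
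$$\begin{aligned}
\Phi&=\Diamond\mathit{Stop}\wedge\Box\big(\mathit{Stop}\Rightarrow\Box\neg(E_0\vee E_1)\big),\\
\mathit{Par}&=\bigvee_{r\text{ even}}\Big(\Box\Diamond P_r\wedge\bigwedge_{r'>r}\neg\Box\Diamond P_{r'}\Big),\\
\Omega&=\Big(\Phi\Rightarrow\big(\Psi\wedge\Box(\mathit{Stop}\Rightarrow\Box\neg C)\big)\Big)\wedge(\Box\Diamond C\Rightarrow\mathit{Par}).
\end{aligned}$$
Here $r$ and $r'$ range over the priorities of $\mathcal G$. In $\Omega$, the formula $\mathit{old}$ occurs only positively and $\mathit{late}$ only negatively. So the open version is in $\mathsf L_{\rm op}$ and the closed version is in $\mathsf L_{\rm cl}$.

**Lemma 2.** *Let $w$ be a non-empty finite word without Stop. Let $T$ be its last timestamp, and $(\gamma_0,t_0),\dots,(\gamma_n,t_n)$ its controller events, if any.*

*(a) Appending finitely or infinitely many Stop events to $w$ does not change the truth of $\Psi$.*

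*(b) Suppose that consecutive letters $\gamma_p$ are distinct. Then $\psi_1$ holds. For $n=0$, $\psi_2$ says that $\gamma_0=\mathit{Init}_0$. For $n\ge1$, it says that $\gamma_{n-1}\to_\beta\gamma_n$, where $\beta=1$ exactly when $E_1$ occurs between these two events.*

*(c) If $\gamma_{n-1}=\gamma_n$ and an environment event separates them, then $\psi_1$ fails.*

*(d) Suppose that each $\gamma_p$ has colour $p\bmod4$ and that $\gamma_n=(q,i,a,k)$ is active. Then $\psi_5$ holds if and only if there is $p\le n$ such that*
$$p\equiv k\ (\mathrm{mod}\ 4),\qquad\gamma_p\text{ has state }a,\qquad t_p+1\prec t_n,\qquad T\prec t_{p+2}+1\ \text{ if }p+2\le n .$$

*Proof.* (a) Write $\Box$ as $\neg\Diamond\neg$. The argument of every modality in $\Psi$ is then false at the appended positions. By induction, all subformulas keep their truth values at the positions of $w$.

(b, c) The formula $\mathit{last}$ holds on the final block of equal letters in $\gamma_0\cdots\gamma_n$, and $\mathit{prev}$ holds on the preceding block. In (b) these blocks are single events. In (c), $\mathit{last}$ holds at $\gamma_{n-1}$, which violates $\psi_1$.

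(d) The formula $\mathit{old}$ holds at $\gamma_p$ exactly when $t_p+1\prec t_n$, and $\mathit{late}$ fails at $\gamma_r$ exactly when $T\prec t_r+1$. If $p\equiv k$, the first later letter of colour $k+2$, if any, is $\gamma_{p+2}$. ∎

**Proposition 2.** *The following holds for both versions of $\Omega$, each with its plant.*

*(a) If $\mathcal G$ is progressive, then $\Omega$ is realisable on infinite words if and only if Eve wins $\mathcal G$.*

*(b) Let $\mathcal G$ be choiceless, and consider either finite or infinite words. If $\mathcal G$ ends in win, then $\Omega$ is realised by a finite STS with one clock, and by a finite STS of precision $(1,1)$. If $\mathcal G$ ends in lose, then $\Omega$ is not realisable.*

The proof is in Appendix B. Its key point is that the environment can test a proposal in two ways. It can let the proposal happen, or it can play its own action at the same instant. The proposed time must then pass the test $\psi_5$ for both the old head and the new one. This puts the two heads at most two positions apart, and the colours determine the difference.

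Now compose Proposition 1, Lemma 1(a) and Proposition 2(a), using $\neg\Omega$ for undesired specifications. We obtain:

**Theorem 1.** *For $\mathsf L\in\{\mathsf L_{\rm op},\mathsf L_{\rm cl}\}$ and $s\in\{d,u\}$, $\mathrm{Th}_\mu$ reduces to $\mathrm{RS}^\omega_s(\mathsf L)$. The reduction uses formulas with two distinct timed subformulas, both with constant 1 and a propositional argument. It uses no plant for $(\mathsf L_{\rm op},d)$ and $(\mathsf L_{\rm cl},u)$, and the plant $\mathcal P_>$ in the other two cases.*

## 4 Matching upper bounds

Fix an MTL formula $\varphi$ and a plant $\mathcal P$. Since MTL and MITL are closed under negation, it suffices to treat desired specifications. To obtain a recursive parity game, we must make the arena countable and express $\varphi$ by computable priorities.

**Rational time suffices.** Let $m$ be a common denominator of the constants of $\mathcal P$. Let the integer $B\ge1$ bound all finite constants of $\varphi$ and $\mathcal P$. Two timed words are *equivalent* if they have the same actions and, for all $0\le i<j$, their differences $\tau_j-\tau_i$ compare in the same way with each of $0,\frac1m,\frac2m,\dots,B$.

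Equivalent words agree on $\varphi$ and follow the same transitions of $\mathcal P$. They also agree on divergence, which says that every $i$ has some $j$ with $\tau_j-\tau_i>1$.

For a word of length $n$, the points $\tau_i+z/m$, with $0\le i\le n$ and integer $0\le z\le mB$, cut $[\tau_n,\infty)$ into finitely many *cells*: points and open intervals. In equivalent words these points are ordered in the same way, so the cells correspond in order. Appending the same action in corresponding cells preserves equivalence. The *rational game* is the game in which both players use only rational delays.

**Lemma 3.** *Let $w,w'$ be equivalent finite plays. Match an abstention at $w$ with an abstention at $w'$, and a proposal with any proposal of the same action in the corresponding cell. If the move at $w$ is legal, so is the move at $w'$, and every result of the latter is equivalent to a result of the former. Moreover, the controller wins the real game if and only if it wins the rational game.*

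*Proof.* Whether an action is enabled depends only on the cell, which gives legality. Executing the two proposals gives equivalent words. An environment action at $w'$ in the cell of the proposal is matched at $w$ by the same action at the proposed time. An environment action in an earlier cell, or after an abstention, is matched anywhere in the corresponding cell.

Every cell of a rational word contains a rational point. So, given a winning strategy in either game, the controller can play the other game while maintaining an equivalent outcome of that strategy. Equivalent plays have the same winner. ∎

**MTL formulas as parity conditions.** Call a set of infinite rational timed words a *recurrence* if, for some program, it consists of the words $w$ such that the program with oracle $w$ halts on infinitely many inputs. The next statement covers convergent words as well as divergent ones.

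**Proposition 3.** *From $\varphi$ one can compute a finite Boolean combination of recurrences that defines the set of infinite rational words satisfying $\varphi$.*

*Proof.* Let $U$ be the set of 'until' subformulas of $\varphi$. For $A\subseteq U$ and $N\in\mathbb N$, we define a procedure $\mathrm{Eval}_{A,N}(\chi,i)$ with oracle $w$, which need not terminate. It evaluates letters and Boolean connectives directly. For $\chi=\chi_1\mathsf U_I\chi_2$, it performs the following steps for $j=i+1,i+2,\dots$

1. If $\chi\in A$ and $j>N$, return false.
2. If $\tau_j-\tau_i\in I$ and $\mathrm{Eval}_{A,N}(\chi_2,j)$ returns true, return true.
3. If $\tau_j-\tau_i$ exceeds every element of $I$, or $\mathrm{Eval}_{A,N}(\chi_1,j)$ returns false, return false.

Let $A(w)$ be the set of formulas in $U$ that hold at only finitely many positions of $w$. Choose $N_0$ such that each of them, wherever it holds, has a witness at most $N_0$.

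*Claim.* Suppose that $A$ and $A(w)$ agree on all 'until' subformulas of $\chi$, including $\chi$ itself if it is one. If $N\ge N_0$ or $i\ge N_0$, then $\mathrm{Eval}_{A,N}(\chi,i)$ terminates and returns the truth value of $\chi$ at $i$.

We argue by induction on $\chi$. Recursive calls concern positions at least $i$, so they terminate and are correct. Only the case $\chi=\chi_1\mathsf U_I\chi_2$ needs attention. Answers returned at steps 2 and 3 are correct by the semantics of 'until'.

Suppose that $\chi\notin A$. Then $\chi$ holds at some $i'\ge i$, with a witness $j$. Since $\tau_j-\tau_i\ge\tau_j-\tau_{i'}\in I$, the difference $\tau_j-\tau_i$ lies in $I$ or above it. As $\chi_2$ holds at $j$, the search stops at $j$ at the latest.

Suppose that $\chi\in A$. Step 1 ensures termination. If $\chi$ holds at $i$, then $i<N_0$, so $N\ge N_0$, and the least witness is found before step 1 applies. This proves the claim.

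We now recognise $A(w)$ by recurrences. For $\chi=\chi_1\mathsf U_I\chi_2$ in $U$, let $R_{A,\chi}$ be the set of words in which infinitely many $i$ have some $j>i$ such that

- $\tau_j-\tau_i\in I$ and $\mathrm{Eval}_{A,0}(\chi_2,j)$ returns true, and
- $\mathrm{Eval}_{A,0}(\chi_1,l)$ returns true for all $i<l<j$.

This is a recurrence, since all candidates $j$ can be tried in parallel. If $A$ and $A(w)$ agree on the proper 'until' subformulas of $\chi$, the claim for positions $i\ge N_0$ gives
$$w\in R_{A,\chi}\iff\chi\notin A(w).$$
Consequently, $A=A(w)$ holds if and only if $w\in R_{A,\chi}$ for exactly those $\chi\in U$ outside $A$. Indeed, if $A\neq A(w)$, this test fails at a smallest formula on which the two sets differ.

Finally, let $S_A$ be the recurrence '$\mathrm{Eval}_{A,N}(\varphi,1)$ returns true for infinitely many $N$'. By the claim for $N\ge N_0$, the word $w$ satisfies $\varphi$ exactly when $w\in S_{A(w)}$. So $\varphi$ defines the set
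$$\bigcup_{A\subseteq U}\Big(S_A\cap\bigcap_{\chi\in U\setminus A}R_{A,\chi}\cap\bigcap_{\chi\in A}\overline{R_{A,\chi}}\Big).\qquad∎$$

This leads to our main result.

**Theorem 2.** *Let $\mathsf L\subseteq\mathrm{MTL}$ be a logic containing $\mathsf L_{\rm op}$ or $\mathsf L_{\rm cl}$, and let $s\in\{d,u\}$. Then $\mathrm{RS}^\omega_s(\mathsf L)$ is many-one equivalent to $\mathrm{Th}_\mu$.*

*Proof.* Theorem 1 gives one reduction. For the other, Lemma 3 lets us work in the rational game. Divergence, acceptance by $\mathcal P$, and the presence of infinitely many controller actions are recurrences. By Proposition 3, we can therefore compute the winning condition as a Boolean combination of recurrences $R_1,\dots,R_r$.

Let $f_l(n)$ count the inputs at most $n$ on which the program for $R_l$ halts within $n$ steps, consulting only the first $n$ events. This number is computable from these events and is non-decreasing in $n$. It is unbounded exactly when the play is in $R_l$.

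At step $n$, emit the set $\{l: f_l(n)>f_l(n-1)\}$. The winner depends only on which sets are emitted infinitely often. This is a Muller condition over a finite alphabet, so we can compute a deterministic parity automaton for it. Give each finite play the priority of the state that this automaton has reached.

Eve's vertices are the finite rational plays. Adam's vertices are these plays together with a move of the controller, and have the same priority. Moves are coded by natural numbers. Legality is decidable and a legal move always exists, so we read an illegal code as the least legal one. Numbering vertices by the sequences of codes that lead to them gives a recursive parity game, which Eve wins exactly when the controller does. Proposition 1 concludes. ∎

Strategies in the rational game are functions on a countable set of finite objects, so we can ask how hard they are to compute.

**Corollary 1.** *For every $Y\subseteq\mathbb N$ definable in μ-arithmetic, some formula of $\mathsf L_{\rm op}$ is realisable on infinite words without a plant, and all its winning strategies in the rational game compute $Y$. In particular, some realisable formula has no hyperarithmetical winning strategy in the rational game.*

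*Proof.* Consider the following recursive parity game. Adam picks $n$, Eve picks one of the sentences '$n\in Y$' and '$n\notin Y$', and they play its model-checking game. The number of priorities depends only on the formula defining $Y$. Eve wins, and each of her winning strategies computes $Y$.

Apply Lemma 1(a) and take the open version of $\Omega$. Appendix B computes a winning strategy of Eve from a winning strategy of the controller. It uses only the delays $0$, $1$, $2$ and those proposed by the controller, so it applies to the rational game. For the last statement, take $Y$ to be $\Pi^1_1$-complete. ∎

**Finite words and restricted controllers.** The remaining problems lie much lower. The following bounds use standard techniques and are proved in Appendix C.

**Proposition 4.** *Let $s\in\{d,u\}$ and $b\in\{\star,\omega\}$. Then $\mathrm{RS}^\star_s(\mathrm{MTL})$ is in $\Pi^0_1$. For MITL, the problems $\mathrm{IRS}^b_s$, $\mathrm{BPrecRS}^b_s$ and $\mathrm{BClockRS}^b_s$ are in $\Sigma^0_1$.*

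**Theorem 3.** *Let $\mathsf L$ and $s$ be as in Theorem 2. Then $\mathrm{RS}^\star_s(\mathsf L)$ is $\Pi^0_1$-complete. If $\mathsf L\subseteq\mathrm{MITL}$, then $\mathrm{IRS}^b_s(\mathsf L)$, $\mathrm{BPrecRS}^b_s(\mathsf L)$ and $\mathrm{BClockRS}^b_s(\mathsf L)$ are $\Sigma^0_1$-complete for $b\in\{\star,\omega\}$. Hardness holds under the restrictions of Theorem 1, with precision $(1,1)$ for BPrecRS and one clock for BClockRS.*

*Proof.* Let $S$ be the set of positive instances of one of these problems. Lemma 1(b) and Proposition 2(b) give a computable map $f$ into the restricted instances such that $f(M)\in S$ if $M$ accepts, and $f(M)\notin S$ if $M$ rejects. We apply the classical argument for effectively inseparable sets [20].

Suppose that $S$ is in $\Sigma^0_1$, and let $H$ be any $\Sigma^0_1$ set. By the recursion theorem, we can compute from $n$ a machine $M_n$ that enumerates $H$ and $S$ in parallel. It accepts if it first finds $n\in H$, and rejects if it first finds $f(M_n)\in S$. Rejection would imply $f(M_n)\notin S$, so it never happens. Hence $n\in H$, acceptance by $M_n$, and $f(M_n)\in S$ are all equivalent.

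If $S$ is in $\Pi^0_1$, apply this argument to its complement, exchanging acceptance and rejection. Proposition 4 now gives all the claims. ∎

*Remark 1.* Another reading of the infinite-word problem in [7] requires $\varphi$ of all infinite outcomes accepted by the plant, whether or not they diverge. Proposition 2, Theorems 1 and 2, and Corollary 1 hold for this reading too. Indeed, the controllers of Appendix B satisfy $\Omega$ on all their infinite outcomes, the converse argument there only needs certain outcomes to satisfy $\Omega$, and Proposition 3 covers convergent words.

We leave open whether $\mathcal P_>$ can be removed for closed desired specifications. We have not classified Safety-MTL and coFlat-MTL, which are also studied in [7], and our upper bounds do not cover past operators.

## A Proof of Lemma 1

Take as states pairs of a control state and a tape symbol, and view the symbols in the channel as a circular tape. A step with $e=1$ reads and removes the oldest symbol and appends one. A step with $e=0$ appends a symbol without removing any.

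The first three steps replace the initial content with two blanks and an end marker. After that, one sweep around the tape simulates one step of a Turing machine. The control delays its output by one cell, so that it knows both neighbours of the cell it rewrites. It fills the initial gap with a blank. At the end of the sweep, it uses steps with $e=0$ to append another blank and the marker. Every sweep is finite and removes a symbol, so the game is progressive. Entering *win* on acceptance and *lose* on rejection gives (b).

For (a), the simulated machine stores a vertex $v$, initially 0, and repeats the following.

1. It computes $\mathrm{pr}(v)$ and passes through a state of priority $\mathrm{pr}(v)+2$.
2. It computes $\mathrm{own}(v)$ and lets that player spell a number $n$ as $1^n0$. The states that read these bits belong to that player. They have priority 1 for Eve and 0 for Adam.
3. It replaces $v$ with $\mathrm{succ}(v,n)$.

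All other states have priority 0 and ignore the bit. A player who spells forever loses. Every other play corresponds to a play of the parity game with the same winner. This correspondence translates winning strategies computably in both directions. ∎

## B Proof of Proposition 2

**From Eve to the controller.** Fix a winning strategy of Eve. The controller will play the letter $\gamma_j$ of the code at a time $t_j$ in an open window $W_j$, where
$$W_0=(0,1),\qquad W_1=(t_0,t_0+1),\qquad W_2=(t_0+1,t_1+1),$$
$$W_{j+1}=\big(\max(t_j,\ t_{h_{j+1}}+1),\ \ t_{h_j+2}+1\big)\qquad(j\ge2).$$
Whatever times are chosen, the windows are non-empty, the times increase strictly, and
$$t_{h_j}+1<t_j<t_{h_j+2}+1\qquad(j\ge2).\tag{1}$$
This is immediate up to $j=2$. If it holds up to $j\ge2$, then $W_{j+1}$ is non-empty by (1) and because $h_{j+1}<h_j+2\le j$. Any $t_{j+1}\in W_{j+1}$ satisfies (1), since $h_j\le h_{j+1}$. Note also that $W_{j+1}\subseteq(t_j,t_j+1)$ for all $j$, and that $W_{j+1}$ does not depend on $\beta_j$.

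Call a controller *honest* if it behaves as follows. Until $\mathit{Stop}$ or a letter of $\mathit{Win}$ occurs, it proposes the next letter of the code at some time in its window. It takes Eve's bits from her strategy. It takes Adam's bit to be 1 exactly when $E_1$ has occurred since the last controller action. After $\mathit{Stop}$ or $\mathit{Win}$, it abstains.

This is always possible. If the environment overtakes, it does so strictly before the right end of the window, so the controller can propose again. The proposals also respect $\mathcal P_>$.

We show that every non-empty finite outcome $w$ without $\mathit{Stop}$ satisfies $\Psi$. If $w$ has no controller action, all its timestamps are below 1, and $\Psi$ holds. Otherwise let $\gamma_n$ be its last controller action. Lemma 2(b) gives $\psi_1$ and $\psi_2$, and $\psi_3$ holds because Eve's strategy avoids *lose*. If $\mathit{Win}$ has not occurred, the last timestamp satisfies $T<\sup W_{n+1}\le t_n+1$, which gives $\psi_4$. For $n<2$, $\psi_5$ is vacuous. For $n\ge2$, it follows from (1) and $T<\sup W_{n+1}=t_{h_n+2}+1$, by Lemma 2(d) with $p=h_n$.

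An outcome satisfying $\Phi$ consists of such a word $w$, or the empty word, followed only by $\mathit{Stop}$ events. It satisfies $\Psi$, by Lemma 2(a) in the first case and by inspection in the second. So every outcome satisfies the first conjunct of $\Omega$.

An infinite outcome with finitely many controller actions satisfies the second conjunct vacuously. An outcome with infinitely many codes an infinite play won by Eve, so it satisfies $\mathit{Par}$. If $\mathcal G$ is progressive, it is also divergent: a finite limit $t$ of the $t_j$ would satisfy $t+1\le t$, by (1). This proves the 'if' part of (a).

Now let $\mathcal G$ be choiceless and end in *win*, with code $\gamma_0\cdots\gamma_n$. All priorities are 0, so the second conjunct of $\Omega$ is a tautology. Honest controllers therefore win on both finite and infinite words.

Take locations $0,\dots,n+1$, with an edge labelled $\gamma_j$ from $j$ to $j+1$. Every location has loops on $E_0$ and $E_1$, and a $\mathit{Stop}$ edge to $n+1$. Each of the following choices of guards gives an honest STS.

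- *One clock.* Fix rational times $t_j\in W_j$ in advance. Use a clock $z$ that is never reset, and the guard $z=t_j$ for $\gamma_j$.
- *Precision $(1,1)$.* Use $z$ and further clocks $z_j$, with $z_j$ reset by $\gamma_j$. The first three guards are $0<z<1$, then $0<z_0<1$, then $z_0>1\wedge z_1<1$. For $j\ge2$, the guard of $\gamma_{j+1}$ is $z_j>0\wedge z_{h_{j+1}}>1\wedge z_{h_j+2}<1$.

**From the controller to Eve.** Let $\pi$ be a winning strategy for $\Omega$, on finite or infinite words.

*Step 1: every non-empty finite outcome $w$ of $\pi$ without Stop satisfies $\Psi$.* The environment can extend $w$ by $\mathit{Stop}$ with delay 0. On finite words, this outcome satisfies $\Phi$ and $\Omega$, hence $\Psi$, and Lemma 2(a) applies.

On infinite words, let the environment then accept every proposal, and answer every abstention by $\mathit{Stop}$ with delay 1. If this outcome converged, it would have infinitely many controller actions, which is impossible as $\pi$ wins. So it diverges and satisfies $\Omega$. It also satisfies $\Phi$. Hence it has no controller action after $w$, and it satisfies $\Psi$. Again Lemma 2(a) applies.

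*Step 2: the controller simulates $\mathcal G$ correctly.* For the times of the controller events in any outcome, and any $t\le t'$, we have
$$t_p+1\prec t\ \text{ and }\ t'\prec t_r+1\quad\Longrightarrow\quad p\le r.\tag{2}$$
In the open version the premise gives $t_p<t_r$. In the closed version it gives $t_p\le t_r$, and $\mathcal P_>$ makes these times strictly increasing.

Call a finite outcome without $\mathit{Stop}$ *faithful* if it is empty (we then put $n=-1$), or if

- it ends with a controller action,
- its controller actions $\gamma_0\cdots\gamma_n$ are a prefix of the code of a play and have no terminal state, and
- $t_{h_n}+1\prec t_n\prec t_{h_n+2}+1$, in case $n\ge2$.

Let $w$ be faithful and let $\beta$ be a bit. Extend $w$ to $w'$ by $E_\beta$ with delay 0. The strategy $\pi$ cannot abstain at $w'$: the environment could play $E_0$ two time units later and violate $\psi_4$, contrary to Step 1. So $\pi$ proposes a letter $\gamma_{n+1}$ at some time $t_{n+1}$. Both
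$$u=w'\,(\gamma_{n+1},t_{n+1})\qquad\text{and}\qquad v=w'\,(E_0,t_{n+1})$$
are outcomes, and so both satisfy $\Psi$.

If $n=-1$, Lemma 2(b) gives $\gamma_0=\mathit{Init}_0$. Otherwise, Lemma 2(c) applied to $u$ gives $\gamma_{n+1}\ne\gamma_n$, and Lemma 2(b) then gives $\gamma_n\to_\beta\gamma_{n+1}$. Thus the state of $\gamma_{n+1}$ is a legal next state $q_{n+1}$, obtained with the bit $\beta$ if it is Adam's turn. By $\psi_3$ it is not *lose*. We show that $u$ is faithful unless this state is *win*.

This is clear if $n+1<2$. Otherwise
$$\gamma_{n+1}=(q_{n+1},\ (n+1)\bmod4,\ a,\ h_{n+1}\bmod 4)$$
for some $a$. Lemma 2(d), applied to $u$, yields $p\le n+1$ with
$$p\equiv h_{n+1}\ (\mathrm{mod}\ 4),\quad q_p=a,\quad t_p+1\prec t_{n+1},\quad t_{n+1}\prec t_{p+2}+1\text{ if }p+2\le n+1.\tag{3}$$
It suffices to prove $p=h_{n+1}$. Then $p+2\le n+1$, and (3) gives both the correct value of $a$ and the required inequalities. If $n+1=2$, the congruence forces $p=0=h_2$. So let $n\ge2$ and write $h=h_n$.

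First, $h\le p+2$. This is clear if $p+2>n+1$. Otherwise it follows by (2) from
$$t_h+1\prec t_n\le t_{n+1}\prec t_{p+2}+1.$$

Second, $p\le h+2$. Lemma 2(d), applied to $v$, yields $p'\equiv h\pmod 4$ such that $t_{p'}+1\prec t_n$, and $t_{n+1}\prec t_{p'+2}+1$ if $p'+2\le n$. Since $t_n\prec t_{h+2}+1$, implication (2) gives $p'\le h+2$, and the congruence gives $p'\le h$. Hence $p'+2\le h+2\le n$, and
$$t_p+1\prec t_{n+1}\prec t_{p'+2}+1\le t_{h+2}+1.$$
By (2), $p\le h+2$.

Both $p$ and $h_{n+1}\in\{h,h+1\}$ therefore lie in $[h-2,h+2]$, and they differ by at most 3. They are congruent modulo 4, so they are equal.

*Step 3: Eve's strategy.* Eve maintains a faithful outcome of $\pi$ that codes the current play. She obtains its first three letters by applying Step 2 three times with $\beta=0$. At Adam's turns she applies Step 2 with his bit. At her own turns she applies it with $\beta=0$, and picks the least bit that produces the state proposed by $\pi$. This strategy is computable from $\pi$.

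The play never reaches *lose*, which proves the last claim of (b). Suppose that $\pi$ wins on infinite words and that the play is infinite. The faithful outcomes then converge, in the prefix order, to an outcome with infinitely many controller actions. This outcome must be divergent, so it satisfies $\Omega$ and hence $\mathit{Par}$. Thus Eve wins, which proves the 'only if' part of (a). ∎

## C Proof of Proposition 4

**RS on finite words.** Call a finite play *0-safe* if it is empty, is rejected by $\mathcal P$, or satisfies $\varphi$. Call it *$(n+1)$-safe* if it is 0-safe and the controller has a move all of whose results are $n$-safe. These properties become stronger as $n$ grows. By Lemma 3 and induction, they are invariant under equivalence.

By the same lemma, whether a proposal has only $n$-safe results depends only on its action and its cell. There are finitely many such types of move, counting abstention. So, at a play that is $n$-safe for all $n$, a single move works for infinitely many $n$, hence for all $n$. Always choosing such a move wins. Thus $\varphi$ is realisable exactly when the empty word is $n$-safe for every $n$.

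For each $n$, this last property is expressed by a computable sentence in the first-order theory of $(\mathbb R,+,<,1)$, which is decidable. The problem is therefore in $\Pi^0_1$.

**Restricted controllers.** We enumerate the granularities permitted by the instance and test each in turn. For a fixed granularity, the existence of a winning STS is decidable, by the method of D'Souza and Madhusudan [13] and the translation of MITL into timed automata, as noted in [7]. We recall the argument to check that it covers our treatment of convergent plays.

Split guards into atomic ones, so that there are finitely many transition labels (action, guard, resets). Up to unfolding, an STS is then a strategy in an untimed game over finite alphabets. In each round it announces a deterministic set of outgoing labels. The opponent names the label used, or declares that control is lost.

The losing timed plays are recognised by a timed automaton, with Büchi acceptance on infinite words. For finite and divergent plays, take the product of $\mathcal P$ with an automaton for $\neg\varphi$ [6, 8], checking divergence with an extra clock. For convergent plays, guess a point after which a freshly reset clock stays below 1, and check that the controller acts infinitely often.

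Whether a timed play is an outcome consistent with given announcements and answers depends only on the regions visited by the clocks of the STS and of $\mathcal P$. By the region construction [1], the untimed sequences consistent with some losing outcome form an effectively regular, or ω-regular, language. An STS wins exactly when it avoids this language, and the existence of such a strategy is decidable [9]. ∎
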